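# The limit of local search for {0,1}-weighted 2-path partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well local search can partition a {0,1}-edge-weighted complete graph into paths of length 2 of maximum total weight. For every t we construct an instance and a partition of weight exactly 9/10 of the optimum that cannot be improved by rearranging t of its paths. We then show that no worse example exists in the limit: for every ε > 0 there is a t for which every such local optimum has at least 9/10 − ε of the optimal weight. Local search therefore raises the ratio 3/4 of Bar-Noy, Peleg, Rabanca and Vigan (2018) to 9/10 − ε, and no constant search depth takes it past 9/10. For partitioning a graph into the fewest paths with at most three vertices, the corresponding limit is exactly 6/5, which improves on the ratio 21/16.

*Keywords:* Graph partitioning, Path packing, Local search, Locality gap, Approximation algorithms

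## 1. Introduction

An instance of Maximum Weight 2-Path Partition (M2PP) is a complete graph on n = 3k vertices with non-negative edge weights. The task is to cover the vertices by k disjoint *2-paths*, that is, paths with two edges, of largest total weight. Throughout this paper all weights are 0 or 1.

A partition is *t-optimal* if its weight cannot be increased by repartitioning the vertices of at most t of its paths. For fixed t, local search finds such a partition in polynomial time, since the weight increases at most 2k times.

Our main result is that the worst-case ratio of a t-optimal partition tends to exactly 9/10 as t grows. This is an unconditional limit on local search. It is not a hardness result for arbitrary algorithms.

### 1.1. Related work

Hassin and Schneider [8] studied local search for M2PP with {0,1} weights, and theirs is the closest earlier work. They prove the ratios 1/3, .4 and .55 for search depths 2, 3 and 9. Bar-Noy et al. [1] obtain 3/4 with a matching-based algorithm, and we know of no better published ratio. For general weights they obtain 7/12, which Zhao and Xiao [13] raise to 10/17. The algorithm of Wang et al. [12] for weighted 3-Set Packing gives 2/3 − ε.

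Hurkens and Schrijver [9] show that the limit of local search for unweighted 3-Set Packing is 2/3. Cygan [4] reaches 3/4 − ε with exchanges of logarithmic size. De Bontridder et al. [5] analyze exchanges of small size for packing 2-paths.

The Minimum 3-Path Partition problem asks for a partition of a graph into the fewest paths with at most three vertices each. Monnot and Toulouse [11] give the ratio 3/2. Chen et al. improve it to 4/3 [2] and then to 21/16 [3].

### 1.2. Contribution

We prove the following in Section 3.

**Theorem 1.** *For every t there is a {0,1}-weighted instance of M2PP with a t-optimal partition of weight exactly 9/10 of the optimum. The instance has 2^{O(t)} vertices, and its edges of weight one form a graph of maximum degree three.*

Sections 4–7 show that this example is asymptotically the worst possible.

**Theorem 2.** *For every ε > 0 there is a t such that, in every {0,1}-weighted instance of M2PP, every t-optimal partition has at least 9/10 − ε of the optimal weight.*

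Call a 3-path partition t-optimal if no t or fewer of its paths can be replaced by a smaller number of paths.

**Theorem 3.** *For every t, some graph has a t-optimal 3-path partition with exactly 6/5 times the minimum number of paths. For every ε > 0 there is a t such that every t-optimal 3-path partition is within a factor 6/5 + ε of the minimum.*

Several ingredients have precedents. High girth is a standard source of bad local optima [9]. Fernau and Raible [7] study 2-path packings by maximizing their overlap with a better packing. Lifting an improvement back through a bounded number of rounds appears in [4].

The main difficulty here is that a partition has only k paths, so a path with one useful edge occupies as much room as a path with two. We express this competition by a price θ on single edges, and prove the bound 9/10 for every possible price.

## 2. Preliminaries

Let H be the graph of the edges of weight one. A *packing* is a set of edges of H whose components are 2-paths and single edges. We call the latter *lone edges*. A vertex on no edge of the packing is *exposed*.

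A *layout* is a partition of the vertices into triples, together with a packing S each of whose components lies in a triple. A triple is *empty* if it contains no edge of S. A *t-move* replaces the layout on the union of at most t triples by another layout. The edges of weight one in a t-optimal partition form a *t-optimal layout*: no t-move increases |S|.

We compare S with a second packing O. A *change* replaces S by a packing S′.

- Its *size* is |S △ S′|, and it *touches* the triples met by S △ S′.
- It is *progressive* if |S′ ∩ O| > |S ∩ O|.
- Its *vector* (α, β) records the increase in the numbers of 2-paths and of lone edges, respectively.

A change of size r with α + β ≤ 0 can be carried out as a 2r-move. If α + β = 1 and some triple is empty, it can be carried out as a (2r+1)-move. We call S *r-stable* if no progressive change of size at most r satisfies α + β ≤ 0 ≤ 2α + β.

To *delete* j triples is to remove their vertices from H, S and O. Then O loses at most 6j edges, and its number of components does not increase.

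## 3. A local optimum of ratio 9/10

**Proof of Theorem 1.** Erdős and Sachs [6] show that there is a cubic graph K of girth greater than 2t with 2^{O(t)} nodes. Let K have m edges, and hence 2m/3 nodes.

Replace each node by a 2-path whose three vertices, called *ports*, correspond to the edges at that node. For each edge of K, with ports p and p′, add vertices c, u, u′ and edges pc, p′c, cu, uu′. Call this tree on five vertices a *spider*. Finally add m isolated vertices. The resulting graph H has 6m vertices and maximum degree three.

The node paths and the paths cuu′ cover all 5m non-isolated vertices, so the optimum is 10m/3. Let S consist of pcp′ and uu′ in every spider. Joining an isolated vertex to each edge uu′ gives a partition of weight 3m.

Inside a spider, a packing has at most three edges. Three edges must cover all five vertices, so they are the edges of S. In that case neither port can lie on an edge of its node path.

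Let S′ ≠ S be a packing with |S′ \ S| ≤ 2t, and let F be its set of node path edges. If F is empty, then |S′| < 3m. Otherwise F meets the paths of ν ≤ 2t nodes and covers |F| + ν ports. These nodes induce a forest in K, so at most ν − 1 spiders have both ports covered by F. Hence F meets at least |F| + 1 spiders, each of which contains at most two edges of S′. Therefore

|S′| ≤ 3m + |F| − (|F| + 1) < |S|. ∎

The inequality is strict, so exchanges of equal weight offer no escape from this example.

## 4. Moving towards the optimum

The next lemma is used only in the analysis. The algorithm does not know O.

**Lemma 1.** *For every r ≥ 1 and δ > 0 there is a t with the following property. Given a t-optimal layout S₀ and a packing O, there is a layout S with |S| = |S₀| such that, after at most δ|O| of its triples are deleted, every progressive r-move decreases |S|.*

**Proof.** In one round, apply a maximal family of progressive, non-decreasing r-moves on pairwise disjoint sets of triples.

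If the layout is rt′-optimal before a round, where t′ ≥ 1, then all these moves preserve |S|. Moreover, the layout is t′-optimal afterwards. Indeed, a t′-move uses triples produced by at most t′ moves of the round, and together with those moves it forms an rt′-move of the earlier layout.

Run R = ⌈r/δ⌉ rounds, with t = r^{R+1}. Each move increases |S ∩ O|, so some round has at most |O|/R moves. Take the layout before that round and delete the triples of these moves. The conclusion follows from maximality. ∎

## 5. The structure of stable packings

In this section S is 10-stable. Components common to S and O are omitted from the following definitions and counts.

- S has a 2-paths and b lone edges.
- O has a\* 2-paths and e lone edges.
- There are s *holes*, which are vertices covered by O but not by S.
- There are q vertices covered by S but not by O.

Counting vertices gives 3a\* + 2e + q = 3a + 2b + s. With D = |O| − |S| and Δ = a\* − a, it follows that

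3D = b + 2s − e − 2q and 3Δ = 2b + s − 2e − q. (1)

An edge of S ∩ O is *shared*. A 2-path of S is *clean* if it has no shared edge, and a *wire* if it has exactly one. The *tail* of a wire is its vertex outside the shared edge. Its *head* is the third vertex, if any, of the component of O containing the shared edge.

Suppose that x is exposed, xv ∈ O, and v lies on a 2-path P. Let y ≠ v be a leaf of P whose edge is not shared. To *shift x through P to y* is to add xv and delete the edge at y. A shift is progressive, has vector (0,0) and exposes y. It turns a clean path into a wire, and a wire into a component of O.

### 5.1. Lone edges and holes

**Lemma 2.** *Let uu′ be a lone edge of S, and let uw ∈ O with w ≠ u′. Then w is the center of a clean path, or w lies on the shared edge of a wire with head u.*

**Proof.** In each other case we contradict stability. If w is exposed, add uw. If w lies on a lone edge ww′, then uu′ and ww′ are not both shared, and we replace an unshared one by uw. If w is a leaf of a 2-path and its edge is not shared, replace that edge by uw. ∎

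A component Q of O is *loaded* if it contains an end of a lone edge of S. It then contains an edge uw as in Lemma 2. Fix one such edge, and call the path P of S through w the *loaded path* of Q. Lemma 2 gives three facts.

- Different loaded components have different loaded paths.
- Q contains at most two ends of lone edges, and P is clean if it contains two.
- Every lone edge meeting Q has an *attaching end*, which is joined to w in O.

In particular,

a ≥ b − q/2. (2)

The leaves of P whose edges are not shared are called *sources*. Let uu′ be a lone edge meeting Q, with attaching end u. We can expose sources in two ways.

- A *partial release* deletes uu′ and shifts u through P to a chosen source.
- A *full release* adds uw. If P is clean, it deletes both edges of P, exposing both leaves. If P is a wire, it deletes uu′ and the edge at the tail, exposing u′ and the tail.

Each has vector (0,−1), and neither decreases |S ∩ O|.

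**Lemma 3.** *Suppose that no component of O consists only of holes. Then each component of O has at most one hole, and every O-neighbor of a hole is the tail of a wire.*

**Proof.** Let x be a hole and v an O-neighbor of x covered by S. If v lay on a lone edge, we could add xv. So v lies on a 2-path, through which no shift is possible.

Since xv ∈ O \ S, at most one edge at v is shared. Thus v is a leaf and the opposite edge is shared, so v is a tail. If a component of O had two holes, its third vertex would be a tail. Replacing that wire by the component would contradict stability. ∎

Assume the hypothesis of Lemma 3. For each hole x, choose an O-neighbor v and *reserve* the wire with tail v. Let yy′ be its shared edge. Call the components of O containing xv and yy′ *special*. The first contains exactly one hole, and the second contains no hole and exactly one shared edge. Hence there are 2s distinct special components.

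The third vertex of a special component, if it exists, is a *terminal*. There are at least 2s − e terminals. A terminal is not a hole, and it lies on no reserved wire and no shared edge.

If a change exposes a terminal, we can *use* it: delete the unshared edge of the reserved wire, add xv, and complete the terminal's special component. This is progressive and has vector (0,1). Using the second terminal of the same hole is also progressive and has vector (1,−1).

**Lemma 4.** *Under the hypothesis of Lemma 3, no terminal lies on a lone edge. A path through a vertex w as in Lemma 2 is not reserved and contains no terminal.*

**Proof.** If a terminal lay on a lone edge, we could delete that edge and use the terminal. Consequently no special component is loaded. So the path through w is not reserved, and w is not a terminal.

Any other terminal on this path is a leaf with an unshared edge. We could then delete uu′, shift u to the terminal and use it. Both changes just described are progressive and have vector (0,0). ∎

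A path containing a terminal is *marked*. Thus the reserved, loaded and marked paths form disjoint classes.

### 5.2. A price for lone edges

For θ ∈ [0,1/2], the *gain* of a change with vector (α, β) is α + θβ. Its *cost* is the negative of its gain. For a positive integer L, consider the condition

(★) Every progressive change of size at most 100L has negative gain.

**Lemma 5.** *For every L there are r ≥ 10, b₀ and j₀ with the following property. If a layout is r-stable and b ≥ b₀, then (★) holds for some θ ∈ [0,1/2] after at most j₀ triples are deleted.*

**Proof.** Put ρ = 100L. Changes of size at most ρ have finitely many possible vectors. Consider two such vectors, possibly equal, that do not both have negative gain for any θ ∈ [0,1/2]. By the minimax theorem, some combination of them with non-negative integer coefficients, not both zero, has non-negative gain at both θ = 0 and θ = 1/2. Fix one combination for each such pair, and let Λ bound the sums of the coefficients.

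Changes are *independent* if they touch disjoint sets of triples. Independent changes can be combined, and their vectors add. A vector is *frequent* if it belongs to (2ρ+1)Λ independent progressive changes of size at most ρ.

Suppose two frequent vectors form a pair as above. Each change touches at most 2ρ triples, so we can realize their combination by independent changes. This gives a progressive change of size at most ρΛ with α ≥ 0 and 2α + β ≥ 0.

Each of the b lone edges supplies a change with vector (0,−1) that does not decrease |S ∩ O|: delete the edge if it is not shared, and otherwise perform its full release. These changes are independent and have size at most three. If b ≥ b₀ = 3ρΛ, we can append max(0, α + β) ≤ ρΛ of them. The result contradicts r-stability for r = 4ρΛ.

For each vector, the prices at which its gain is negative form an interval. We have shown that the intervals of the frequent vectors intersect pairwise, so they have a common point θ. For each other vector, delete the triples touched by a maximal independent family of its progressive changes of size at most ρ. The number of deleted triples is bounded in terms of L. ∎

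## 6. Counting at a fixed price

Assume (★) throughout this section. Then S is 10-stable and no edge of O joins two holes, so Section 5.1 applies. Every change below has size at most 100L when (★) is applied to it. Using a terminal gains at least θ.

**Proposition 6.** *With η = 5a/L, at least one of the following holds:*

(A) a ≥ 3s + b − e − 2q − η,

(B) a\* + 2e + 3q/2 ≥ 2s + 3b − η.

If θ > 1/3, no path has three terminals, since deleting it and using them would gain at least 3θ − 1. In this range, let X be the number of paths with two terminals. Such a path is clean, and we call its third vertex a *tip*. Deleting the path and using its terminals exposes the tip at cost at most 1 − 2θ ≤ θ. We count tips among the sources.

If θ ≤ 1/3, we define no tips and put X = 0.

### 6.1. Junctions

In this subsection θ < 2/5. A *transit path* is an unreserved 2-path of S containing no source. A vertex is *mobile* if it is a source or lies on a transit path.

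A special or loaded component of O has at most one mobile vertex. All vertices of the other components are mobile, and we call those components *ordinary*.

A *trail* starts at a source and makes successive shifts through zero or more distinct transit paths, each shift starting where the previous one ended. By (★),

no trail through at most L paths ends at a terminal, (3)

because exposing its source costs at most θ.

A *junction* consists of three trails, with distinct sources and no common transit path, of one of two kinds.

- **Plain.** The three ends form a 2-path Q of O.
- **Looped.** The first two ends lie in a 2-path Q of O. The third vertex w of Q is the tail of a wire that the first trail creates from a clean path P. The third trail ends at the head of this wire. In addition, either w is a leaf of P, or the end of the first trail is an O-neighbor of w.

Once its sources are exposed, a junction can be *completed*. Perform its shifts, shift from the head to w in the looped case, and add Q. This is progressive and gains 1. It puts at least one ordinary component of O into the packing, and at least two in the looped case.

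Fix a largest family 𝒥 of junctions with no source or transit path in common, and let m = |𝒥|.

**Lemma 7.** a\* + 2e + 3q/2 ≥ 2s + 3b + X − 3m − a/L.

**Proof.** For this count, remove the paths containing sources and complete all junctions of 𝒥. Place a pebble on every unused source.

Repeat the following as long as possible. If a 2-path of O has exactly two pebbles, and its third vertex lies on an unchanged clean transit path, shift an adjacent pebble through that path. The other pebble never moves again. The trails of the pebbles share no transit path with one another or with 𝒥.

At the end no component of O has three pebbles, by the choice of 𝒥. Suppose a 2-path Q of O has two. Its third vertex w is covered, lies on no currently shared edge, and does not lie on an unchanged clean path. Thus w is the tail of a wire W in the current packing.

Let Q′ be the component of O containing the shared edge of W. It is ordinary, and it determines Q. If Q′ has no pebble, assign one pebble of Q to Q′. Otherwise the head of W has a pebble, and we call W *jammed*.

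We now bound the number of jammed wires. An original wire cannot be jammed, since shifting its head pebble to w would give a new plain junction. So a jammed wire was created by a shift from some vertex x, along an edge xv, through a clean path P.

Suppose that the trail making this shift belongs to none of the three pebbles in Q ∪ Q′. Then its initial part, ending at x, gives a plain junction together with P and two of these pebbles:

- If w is a leaf of P, shift x to w and use the two pebbles of Q.
- If w is the center of P, shift a pebble of Q adjacent to w to the leaf v. Use it together with x and the head pebble.

Call this the *local junction* of W.

If a pebble created W, its local junction would enlarge 𝒥, unless that pebble is now in Q. Suppose it is in Q. If w is the center of P and the other pebble of Q is adjacent to w, the second construction still works. Otherwise the three pebbles form a looped junction. So every jammed wire was created by a trail of 𝒥.

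Different jammed wires involve different pebbles. Each of the following situations would therefore let us replace one junction of 𝒥 by two.

1. Two of its trails create jammed wires. Take the two local junctions.
2. It is plain, and one trail creates two jammed wires. Take the local junction of the earlier wire. Let a pebble adjacent to the tail of the later wire shift through that wire's original path and take over the rest of the trail.
3. One trail creates three jammed wires. Take the local junction of the first. Let a pebble take over the trail at the second, and take the local junction of the third.

Hence a plain junction creates at most one jammed wire, and a looped junction at most two. We assign the excess pebbles of these wires to the ordinary components that the junction completed.

Every pebble outside the special and loaded components is now assigned to an ordinary component or sits on a mobile vertex missed by O. A lone edge of O receives at most two pebbles, and every other recipient at most one. By (3), the special components hold at most a/L pebbles.

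Let there be ℓ loaded components, holding p pebbles in total, and let σ be the number of sources on loaded paths. Let q₁ be the number of ends of lone edges of S missed by O. The assignment gives

σ + X − 3m − p − a/L ≤ (a\* + 2e − 2s − ℓ) + (q − q₁).

A loaded component with two ends of lone edges contributes 3 to ℓ + σ − p, since it holds no pebble. One with a single end contributes at least 2, since it can hold a pebble only if its loaded path is clean. Thus ℓ + σ − p ≥ (3/2)(2b − q₁), and the lemma follows. ∎

A junction is *short* if it uses at most L transit paths. At most a/L members of 𝒥 are not short.

**Lemma 8.** *If θ ≤ 1/3, there is no short junction. If 1/3 < θ < 2/5, the sources of the short junctions in 𝒥 lie on pairwise distinct loaded paths, and no lone edge meets the loaded components of two of these paths.*

**Proof.** By (★), the operations of Section 5.1 and the deletion of unshared edges cannot expose the sources of one short junction at cost at most 1. Nor can they expose those of two short members of 𝒥 at cost at most 2.

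Consider one short junction. If two of its sources lie on one path, a full release exposes both at cost θ. The third costs at most 1 − θ, by deleting its edge or exposing it as a tip. So the three paths are distinct.

The sources can therefore be exposed at cost at most θ each, using partial releases on loaded paths. This excludes θ ≤ 1/3. It also excludes a tip, since the total cost would be at most (1 − 2θ) + 2θ. Finally, no lone edge meets two of the three loaded components, since its two ends would serve two partial releases, for a total cost of at most 2θ.

Now consider two short members of 𝒥. If they have source paths in common, release those paths fully and the others partially. By the previous paragraph, the lone edges of the full releases are needed nowhere else. The cost is at most 5θ < 2. If the six paths are distinct but one lone edge meets two of their components, partial releases again cost at most 5θ. ∎

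### 6.2. Tokens

In this subsection θ > 1/3.

Each loaded component contains at most two ends of lone edges. By Hall's theorem, the lone edges with both ends covered by O can be matched to distinct loaded components that they meet.

If θ < 2/5, Lemma 8 gives a second matching, which covers the components of the source paths of all short junctions in 𝒥. In a bipartite graph, if a set on one side and a set on the other can each be covered by a matching, then a single matching covers both [10]. We choose such a matching in this case.

A matched lone edge *owns* the corresponding loaded path. We write each owner as uu′, with a fixed attaching end u. A 2-path of S is *free* if it is not reserved, marked or owned. Let Y be the number of free paths. There are s reserved paths, at least b − q owned paths, and at least 2s − e − X marked paths. Hence

a ≥ 3s + b − e − q + Y − X. (4)

We define changes called *origins*, each of which exposes some *start vertices*.

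- If θ ≥ 2/5, an origin exposes one tip, which is its start vertex. It costs at most 1 − 2θ.
- If θ < 2/5, an origin fully releases the three source paths of a short junction in 𝒥, using their owners, and completes the junction. Each release leaves one further vertex exposed, and these are the three start vertices. The cost is 3θ − 1.

In either case an origin is progressive and costs at most θ/2, and different origins can be combined. So (★) gives the following rule.

(†) After at most two origins and at most 2L progressive steps of zero gain, none of the small progressive changes below can gain θ or more.

We also need a simple observation. Suppose two distinct exposed vertices have O-edges to a 2-path, and these edges do not both end at its center. Delete the path's edge at a leaf where one of them ends, and add both O-edges. This is progressive and gains θ. We call it a *collision*.

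**Lemma 9.** *There are at most Y + q + 2a/L start vertices.*

**Proof.** We send a token from each start vertex, one token after another. Each token has its own packing, obtained from S by its origin and its own steps. Its current position x is exposed in that packing.

If O misses x, the token *claims* x and stops. Otherwise it *looks at* an O-neighbor v of x. A *hub* is the center of an unmarked clean path of S, and the token chooses a non-hub whenever it can. It then claims a free path and stops, or takes a step. We abandon a token after L steps.

The rules below maintain these properties.

- Every step is progressive, has zero gain and has size at most four.
- No position is visited twice, by the same token or by different tokens.
- A position is a leaf with an unshared edge, a tip, or the end u′ of an unshared owner. In particular it is not a hub, lies on no shared edge of S, and is not the fixed attaching end of an owner.
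- No path or owner is changed by the steps of two tokens, and no token changes a path of another origin. Thus initial parts of two routes can be combined.
- A step taken after looking at a non-hub v leaves xv *open*. This means that xv remains a lone edge, or the shared edge of a wire whose tail is a terminal.

We first exclude some possibilities. By (†), x is not a terminal, so it lies in no special component. By Lemmas 2 and 4, v lies on no lone edge of S. Thus v is a non-terminal vertex of an unreserved 2-path P of S.

The vertex v does not lie on one of the token's open edges. Otherwise we could join x to that edge, either creating a new 2-path or exposing a terminal, and gain at least θ. It follows that v is not a non-hub at which the token has already looked. Nor is v an earlier position of the token: it has the non-hub neighbor x, so the step from v would have left an open edge. Finally, v is not another token's start vertex, since adding xv would violate (†).

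**Case 1: P belongs to no origin, and no token has looked at P before.**

If P is free, the token claims it.

If P is marked, its terminal must be its center, since otherwise a shift would expose the terminal. The token shifts through P to the leaf other than v. This leaves xv open.

If P is owned, then v is a source or the hub of P. It cannot lie on a shared edge, since x would then be the attaching end u. If v is a source, perform the full release, add xv, and move to the other vertex exposed by the release. If v is the hub, shift to either leaf.

**Case 2: P belongs to no origin, and this token was the first to look at P.**

The exclusions above leave only an owned clean path, with hub c and owner uu′. Besides u, the hub has at most one O-neighbor, so it is looked at only once.

If the first visit was at a leaf, then v = c, and we shift x through the current path cuu′ to u′. If the first visit was at c, then v is the remaining leaf. We replace cv and uu′ by cu and xv, and move to u′.

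In both situations c has two O-neighbors, so uu′ is not shared. The token cannot look at P again.

**Case 3: P belongs to no origin, and another token was the first to look at P.**

Include the first token's route up to the moment when it first looked at P.

Suppose the present token has not changed P. A collision violates (†) unless both tokens look at the center. In that event both O-neighbors of the center are positions, so P is clean and not owned. It is not marked either, because by Case 1 its center would be a terminal. Thus P was claimed and left unchanged by the first token, and its center is a hub. The present token shifts through P to a leaf.

If it later looks at P again, it looks at the remaining leaf. The first token can then shift to that leaf, and the present token forms a lone edge with it. This violates (†).

**Case 4: P belongs to an origin J.**

Since v is neither a terminal nor a start vertex, J comes from a short junction. Include J in the token's packing, if it is not the token's own origin. Since x is exposed, v lies on no completed component of O. Therefore either

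(a) v is the hub of a source path of J, or

(b) v lies on a wire W that a trail of J created from a clean transit path P′.

We claim that the token belongs to J if (a) holds or if v is the tail of W.

Suppose it does not, and leave J unperformed. In (a), the token can shift to the source on that path and take over its trail. In (b), it can shift through P′ and take over the rest of the trail. The junction can then be completed with only two releases.

One situation needs a further argument: J is looped, and P′ comes after the looping path on the first trail. Call the looping path P₀, and let w be as in the definition of a looped junction.

- If w is a leaf of P₀, redirect the first trail through P₀ to w. Complete Q with the token and the second trail, omitting the third trail.
- Otherwise the token finishes the first trail at an O-neighbor of w. Shift it through P₀ to the leaf at which the first trail entered P₀. Complete that leaf's component of O with the initial part of the first trail and the third trail, omitting the second trail.

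In every situation the total gain, including the token's own origin, is (1 − 3θ) + (1 − 2θ) > 0. This contradicts (★) and proves the claim.

In (a), the token now shifts through cuu′ to u′, as in Case 2.

In (b), suppose P′ is marked. The trail neither entered nor left P′ at a terminal, so the terminal is the tail of W. Then x is the head, and a shift exposes the terminal, contrary to (†). So P′ is free, and the token claims it.

No second token can claim P′ in this way. At most one of two claimants is at the head of W, so one of them looks at the tail and belongs to J. They would collide on W using at most two origins.

This completes the rules. Each free path and each vertex missed by O is claimed at most once. Each path takes part in at most two steps, so at most 2a/L tokens are abandoned. ∎

**Proof of Proposition 6.** If θ ≤ 1/3, Lemma 8 gives m ≤ a/L, and Lemma 7 gives (B).

If θ ≥ 2/5, Lemma 9 gives X ≤ Y + q + 2a/L, and (4) gives (A).

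Let 1/3 < θ < 2/5. If X ≥ 3m, Lemma 7 gives (B). Otherwise, since there are at least 3(m − a/L) start vertices, Lemma 9 gives X < 3m ≤ Y + q + 5a/L. Then (4) gives (A). ∎

## 7. The approximation ratios

**Proof of Theorem 2.** Let S₀ be the layout of a t-optimal partition, and let O₀ be the packing of an optimal partition. Fix L and δ, and take r, b₀ and j₀ from Lemma 5. Apply Lemma 1 with 2r + 1 in place of r, and delete the triples it provides. We obtain an r-stable layout S and a packing O.

Write j for the total number of deleted triples, including any deleted below. We show that

9D ≤ (1 + 5/L)|S| + 9j + 8b₀. (5)

*Some triple is empty.* Then no edge of O has two exposed ends, since we could add it. There is no hole x either. By Lemma 3, we could detach the tail v of a wire and add xv, which is a progressive move that preserves |S|. Thus s = 0, and (1) and (2) give

3D ≤ b − 2q ≤ min(a, b). (6)

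Hence 9D ≤ 2a + b ≤ |S|.

*No triple is empty.* Each exposed vertex now shares its triple with a lone edge, possibly one common to S and O. So

|S| ≥ 2a + max(b, s). (7)

Also, S has k − j components in all, while O has at most k. The size of a packing is its number of components plus its number of 2-paths. Therefore

D ≤ Δ + j. (8)

Both inequalities remain valid if further triples are deleted.

Suppose first that b < b₀. No 2-path of O consists of holes, since it could replace a lone edge of S. Remove from O its lone edges joining two holes. This preserves stability and Δ, and Lemma 3 now applies. The special components give 2s ≤ a\* + e, which with (1) yields 5Δ ≤ a + 4b. So 9Δ ≤ 2a + 8b₀, and (8), applied before this removal, proves (5).

Now suppose that b ≥ b₀. Delete the triples given by Lemma 5 and apply Proposition 6. Note that 2η ≤ 5|S|/L.

If (A) holds, then

9D = 3b + 6s − 3e − 6q ≤ 2a + b + 2η.

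If (B) holds, substituting a\* = a + Δ and using (1) gives

2a + 2η ≥ (10s + 14b − 8e − 7q)/3.

For s ≤ b, this implies 2a + b + 2η ≥ 3b + 6s − 3e − 6q = 9D. For s ≥ b, it implies 2a + s + 2η ≥ 6b + 3s − 6e − 3q = 9Δ. In each case (7) and (8) give (5).

Since |O₀| ≤ |O| + 6j, |S| ≤ |S₀| and j ≤ δ|O₀| + j₀, we conclude that

(9 − 63δ)|O₀| ≤ (10 + 5/L)|S₀| + C, where C = 63j₀ + 8b₀.

If |O₀| ≥ C/δ, the ratio is at least (9 − 64δ)/(10 + 5/L). This exceeds 9/10 − ε for large L and small δ.

If |O₀| < C/δ, take the triples meeting an edge of S₀ or O₀. Add further triples, if necessary, until there is one for each component of O₀. These at most 3|O₀| triples can be rearranged to hold O₀. So S₀ is optimal once t ≥ 3C/δ. ∎

**Proof of Theorem 3.** A packing S in a graph with n vertices is the same as a 3-path partition with c(S) = n − |S| paths. The example of Section 3, without its isolated vertices, has a t-optimal partition with 2m paths, while the minimum is 5m/3.

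For the converse, let S₀ be a 3t-optimal 3-path partition and O₀ a minimum one. Add isolated vertices so that S₀ has a layout with more than |S₀| + δ|O₀| triples. This layout is t-optimal. Apply Lemma 1 with r = 21. An empty triple survives the deletion, so (6) holds and gives 6D ≤ a + b.

Before the deletion, the packing has |S₀| edges and covers at most n vertices. It therefore has at most c(S₀) components, so a + b ≤ c(S₀). Since |O₀| ≤ 2c(O₀),

c(S₀) − c(O₀) ≤ D + 6δ|O₀| ≤ c(S₀)/6 + 12δc(O₀).

Thus c(S₀) ≤ (6/5)(1 + 12δ)c(O₀). ∎

## 8. Conclusion

For {0,1} weights, local search of constant depth approximates M2PP within 9/10 − ε. The barrier at 9/10 persists up to depth c log n for some constant c > 0. The depth supplied by our proof is very large as a function of ε, and we do not know how fast the ratio actually converges. Our results make no claim about general weights or about triangle partitions.
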